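# Implicit Geometry of Stochastic Next-token Prediction: From Word Substitution Graphs to Unconstrained Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2024) studied next-token prediction (NTP) along the ridge regularization path of the unconstrained features model, and found an embedding geometry governed by the sparsity pattern of the data. They left open whether training follows this path. We show that minibatch SGD in general does not, and identify the geometry it selects. With a small step size $\eta$, the logits divided by $\log(1/\eta)$ approach the global solutions of a max-margin problem in a *weighted* nuclear norm. Words are weighted by the Laplacian of the graph that records which words substitute for one another, and contexts by their frequency and ambiguity. The Gram matrices of the embeddings follow in closed form.

The theorem assumes embedding dimension at least the vocabulary size, generic next-token probabilities, an open condition on the initialization, and a Gaussian perturbation that vanishes relative to the sampling noise. It also needs either weight decay proportional to $\eta$, or a connected graph and at least two continuations per context. It extends to step-decay schedules of order $k^{-a}$ with $a<1/2$, and fails in general for $a>1/2$. Without the perturbation, the Gram formula holds at most iterations of a long horizon, as does global optimality whenever the word embeddings retain numerically full rank.

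## 1 Introduction

A model trained by NTP scores a word after a context by the inner product of two embeddings. Many choices of embeddings fit the data equally well, so their geometry depends on the training procedure.

Zhao et al. (2024) asked how this geometry reflects the statistics of language. They treated context embeddings as free variables and let a ridge penalty tend to zero. The logits then align with a solution $L^{\rm mm}$ of a nuclear-norm max-margin problem, which sees which words can follow each context but not how often they do. The authors present the ridge path as a heuristic substitute for training, and list its validity as an open problem. This leads to our question:

> *Which geometry does training select when the next tokens are sampled?*

Sampling has a special role in NTP. A context can have several continuations, so minibatch gradients remain noisy even at the entropy lower bound. Meanwhile, the gradient that separates possible from impossible continuations decays exponentially in the margin. The cumulative effect of the noise therefore catches up with it, however small the step size. We show that the noise then determines the geometry at leading order.

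### 1.1 Methodology

We keep the sparse soft labels and unconstrained features of Zhao et al., and analyze the discrete SGD iterates in three steps.

First, we split the loss in two. One part fits the odds among possible continuations and relaxes quickly. The other suppresses impossible continuations and acts slowly.

Second, we remove the fast fluctuations by an explicit change of variables. What remains is approximately a constrained gradient descent on the slow loss plus a quadratic penalty created by the noise.

Third, we use convexity in the Gram matrix to show that this descent reaches a global optimum. The loss has no finite minimizer, so all estimates must hold on regions that grow as $\eta\to0$.

### 1.2 Summary of findings

The findings below use Assumptions (A1)–(A3) of Sec. 3.3, which concern nondegenerate weights, regular labels and the initialization. Findings (F1)–(F3) also require $d\ge V$, where $d$ is the embedding dimension and $V$ the vocabulary size, and a vanishing Gaussian perturbation.

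**(F1) Global convergence.** After $\eta^{-2}\operatorname{polylog}(1/\eta)$ steps, the rescaled logits and Gram matrices are, with high probability, close to a solution of an explicit convex program (Theorem 1).

**(F2) The role of the schedule.** Under step decay of order $k^{-a}$ with $a<1/2$, the loss tends to the entropy and the geometry converges to the same solution set. The exponent $1/2$ cannot be raised (Theorem 2).

**(F3) Frequencies shape the geometry.** For weight decay $\lambda$ and batch size $B$, the hyperparameters enter the program only through $\lambda B/\eta$. The geometry of Zhao et al. is its limit as this ratio tends to infinity (Proposition 1). At ratio zero, their equiangular example can instead have within-category cosines arbitrarily close to one (Proposition 2).

**(F4) Unperturbed SGD.** At most iterations up to $\eta^{-9/4}$, plain SGD obeys the same formula for the Gram matrices in terms of the logits. At those iterations it is also near a global solution, unless the word embeddings have nearly lost rank (Theorem 3).

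## 2 Related work

Three lines of work are closest.

The first concerns the geometry of NTP. Thrampoulidis (2024) analyzed gradient descent with fixed context embeddings. Zhao et al. (2024) and Zhao & Thrampoulidis (2025) describe jointly trained embeddings through the ridge path. For one-hot labels, Garrod et al. (2025) proved that gradient flow reaches neural collapse from Hadamard initializations. The effect studied here is absent for one-hot labels.

The second concerns the bias of SGD toward a small Hessian trace (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Liu et al. (2023) derived this bias for language models, starting on a manifold of finite minimizers. Sparse labels admit no such manifold. Our change of variables is a truncated, quantitative version of the limit map of Katzenberger (1991), which Li et al. use.

The third concerns matrix factorization. For squared losses, the Hessian trace is related to weighted nuclear norms (Ding et al., 2024; Gatmiry et al., 2023). The preprint arXiv:2612.13581 studies global convergence of the limiting sharpness flow in matrix sensing, starting from a stacked factor of full row rank. Ziyin et al. (2024) derived a weighted balance between the factors at noise equilibria, and (12) below is an identity of that kind. We also adapt the coupling argument of Jin et al. (2021), the rank-deficiency argument of Journée et al. (2010), and the use of layer imbalance by Min et al. (2021).

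Our contribution is the weighted max-margin limit for NTP and the convergence of the discrete iterates to it.

## 3 Formulation

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Euclidean, spectral and nuclear norms, and $\sigma_i$ for the $i$-th largest singular value. A matrix is *centered* if its columns sum to zero. Square roots and inverses of $V\times V$ matrices are taken on $\mathbf 1^\perp$. Throughout,
$$R:=\log(1/\eta).$$

### 3.1 NTP with unconstrained features

Context $j\in[m]$ has frequency $\pi_j>0$ and next-token distribution $p_j$ with support $\mathcal S_j\subseteq[V]$. At least one support is a proper subset. The parameters are $W\in\mathbb R^{V\times d}$, with rows $w_z$, and $H\in\mathbb R^{d\times m}$, with columns $h_j$. The logits are $L=WH$. With $q_j=\operatorname{softmax}(Wh_j)$, the cross-entropy exceeds the entropy by
$$f=\sum_j\pi_j\operatorname{KL}(p_j\|q_j).$$

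The mean of the word embeddings affects neither the loss nor the gradients, so we take $W$ centered. We write
$$Z=\begin{bmatrix}W\\H^\top\end{bmatrix},\qquad X=ZZ^\top=\begin{bmatrix}WW^\top&L\\L^\top&H^\top H\end{bmatrix},$$
and call $X$ the *geometry*.

Let $\mathcal F$ be the space of centered matrices whose $j$-th column is supported on $\mathcal S_j$. Let $L^{\rm in}\in\mathcal F$ be the unique element with $L^{\rm in}[z,j]-L^{\rm in}[z',j]=\log(p_{jz}/p_{jz'})$ for $z,z'\in\mathcal S_j$. The log-odds error is
$$c(Z):=\mathcal P_{\mathcal F}(L)-L^{\rm in},$$
where $\mathcal P_{\mathcal F}$ is the orthogonal projection. The *margins* are the differences $L[z,j]-L[y,j]$ with $z\in\mathcal S_j$ and $y\notin\mathcal S_j$.

### 3.2 Stochastic training

At step $k$, draw $B$ independent pairs $(j,z)$ with probabilities $\pi_jp_{jz}$. Let $g_k$ be the batch average of $\nabla(-\log q_{jz})$, and update
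$$Z_{k+1}=Z_k-\eta\,(g_k+\rho\eta Z_k)+\eta s\,\xi_k. \tag{1}$$
Here $B\ge1$ and $\rho\ge0$ are fixed, so the weight decay is $\lambda=\rho\eta$. The $\xi_k$ are independent standard Gaussians on the parameter space.

*Plain SGD* has $s=0$. *Perturbed SGD* has $s=\eta^\kappa$ for a fixed $\kappa\in(0,1/2)$. We use the perturbation only to leave saddle points.

### 3.3 The substitution graph

Join distinct words $z,z'$ by an edge of weight
$$\omega_{zz'}=\sum_j\pi_jp_{jz}p_{jz'}.$$
This is the probability that two independent continuations of a random context are $z$ and $z'$, in that order. With $\Phi_j=\operatorname{diag}(p_j)-p_jp_j^\top$, the Laplacian of this *substitution graph* is $\sum_j\pi_j\Phi_j$. Define
$$\Lambda=\rho I+\frac1{2B}\sum_j\pi_j\Phi_j,\qquad D=\rho I+\frac1{2B}\operatorname{diag}\big(\pi_j(1-\|p_j\|^2)\big),$$
and
$$\begin{aligned}\Omega(Z)&=\tfrac12\operatorname{tr}(W^\top\Lambda W)+\tfrac12\operatorname{tr}(HDH^\top)\\&=\frac\rho2\|Z\|^2+\frac1{4B}\Big[\sum_{z<z'}\omega_{zz'}\|w_z-w_{z'}\|^2+\sum_j\pi_j(1-\|p_j\|^2)\|h_j\|^2\Big].\end{aligned}$$

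Call $Z$ *$b$-warm* if $\|Z\|\le R^b$ and $f(Z)\le\eta R^b$. We assume the following.

**(A1) Weights.** Either $\rho>0$, or the graph is connected and every $|\mathcal S_j|\ge2$. Thus $\Lambda$ (on $\mathbf 1^\perp$) and $D$ are positive definite.

**(A2) Regular labels.** For some $\epsilon_0>0$, the derivative of $c$ maps onto $\mathcal F$ at every point of
$$\mathcal D=\{Z:\ \|c(Z)\|\le\epsilon_0,\ \text{all margins}\ge1/\epsilon_0\}.$$

**(A3) Initialization.** Either $Z_0$ is fixed and $W_0^\top W_0-H_0H_0^\top$ has $V-1$ positive eigenvalues, or $Z_0$ is $b$-warm for a fixed $b\ge1$.

The first option in (A3) holds when $\sigma_{V-1}(W_0)>\|H_0\|_2$. By Sylvester's law of inertia, it also holds for almost every $Z_0$ when $d\ge V+m-1$. The second option includes the balanced factorization of $L^{\rm in}+RL^{\rm mm}$, so training may start at the ridge geometry itself.

**Lemma 1.** *For every sparsity pattern and every $d$, (A2) holds for Lebesgue-almost all $(p_j)$ with those supports. It holds for all $(p_j)$ if, whenever $|\mathcal S_j|\ge2$ and $z\in\mathcal S_j$, some support contains $\mathcal S_j\setminus\{z\}$ but not $z$.*

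## 4 Analysis of stochastic NTP training

Proofs are in the appendix.

### 4.1 Weighted NTP-SVM logits

**Definition 1.** The *weighted NTP-SVM* is
$$\Omega^\star=\min_{L\text{ centered}}\ \|\Lambda^{1/2}LD^{1/2}\|_*\quad\text{subject to}\quad\mathcal P_{\mathcal F}(L)=0,\quad\text{all margins}\ge1. \tag{2}$$
For centered $L$, put $M=\Lambda^{1/2}LD^{1/2}$ and
$$\mathcal G(L)=\begin{bmatrix}\Lambda^{-1/2}(MM^\top)^{1/2}\Lambda^{-1/2}&L\\L^\top&D^{-1/2}(M^\top M)^{1/2}D^{-1/2}\end{bmatrix}.$$
The set of optimal geometries is $\mathcal X=\{\mathcal G(L):L\text{ solves (2)}\}$.

The constraints are those of Zhao et al. They are satisfied by $\widetilde S$, the matrix obtained by centering the $0/1$ support matrix. The usual variational formula for the nuclear norm, applied to $\Lambda^{1/2}W$ and $HD^{1/2}$, gives in any inner dimension
$$\Omega(Z)\ge\|\Lambda^{1/2}WHD^{1/2}\|_*,\quad\text{with equality iff }ZZ^\top=\mathcal G(WH). \tag{3}$$
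For the unweighted formula and its equality case, see the proof of Lemma 1 in Zhao et al. (2024).

### 4.2 Convergence of logits and embeddings

**Theorem 1 (Constant step size).** *Assume (A1)–(A3) and $d\ge V$, and run perturbed SGD. There is a constant $C$ with the following property. For all $\epsilon,N>0$ and all sufficiently small $\eta$, with probability at least $1-\eta^N$, every $k\in[\eta^{-2}R^C,\eta^{-N}]$ satisfies*
$$\operatorname{dist}\Big(\frac{X_k}{\log(1/\eta)},\mathcal X\Big)\le\epsilon,\qquad f(Z_k)\le\eta R^C,\qquad\|c(Z_k)\|\le\sqrt\eta\,R^C.$$

The finite component $L^{\rm in}$ is thus the same as on the ridge path. The weights change the program for the dominant component, and they change how that component is split between words and contexts.

To let the loss converge, we lower the step size in stages. The *step-decay schedule of exponent $a\in(0,1)$* runs (1) with $\eta=\eta_i:=2^{-i}\eta_0$ for $\lceil\eta_i^{-1/a}\rceil$ steps, for $i=0,1,\dots$ in turn. The step size at iteration $k$ is then of order $k^{-a}$.

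**Theorem 2 (Decaying step size).** *Assume (A1)–(A3) and $d\ge V$, and run perturbed SGD with this schedule.*

*(i) If $a<1/2$ and $\eta_0$ is sufficiently small, then with probability at least $1-2\eta_0$,*
$$f(Z_k)\to0,\qquad\mathcal P_{\mathcal F}(L_k)\to L^{\rm in},\qquad\operatorname{dist}\Big(\frac{X_k}{a\log k},\mathcal X\Big)\to0.$$

*(ii) If $a>1/2$, the last convergence has probability zero unless some element of $\mathcal X$ has word block $G_W$ and logit block $L$ with $G_W^2=LL^\top$.*

Sec. 4.4 gives data for which no such element exists. The next result shows that the weights come from token sampling and not from the perturbation.

**Theorem 3 (Plain SGD).** *Assume (A1)–(A3), with no further condition on $d$, and let $s=0$. Fix $\epsilon,N>0$. For sufficiently small $\eta$, with probability at least $1-\eta^N$, all but an $\epsilon$-fraction of the iterations $k\le\eta^{-9/4}$ satisfy both of the following.*

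*(i) $f(Z_k)\le\eta R^C$ for a constant $C$, and $\|X_k-\mathcal G(L_k)\|\le\epsilon$.*

*(ii) If $\sigma_{V-1}(W_k)\ge\eta^{1/11}$, then $\operatorname{dist}(X_k/R,\mathcal X)\le\epsilon$.*

### 4.3 Geometry of embeddings

**Proposition 1.**

*(i) Under (A1), contexts with equal supports have equal embeddings in every element of $\mathcal X$.*

*(ii) As $\rho\to\infty$, the set $\mathcal X$ stays bounded, and its limit points are optimal geometries of the unweighted program, with $\Lambda=I$ and $D=I$.*

*(iii) Suppose the graph is connected, and let $\rho\downarrow0$. The word blocks stay bounded. Their limit points are optimal word blocks of the program with $\rho=0$ and all single-continuation contexts deleted.*

By (i), the subspace collapse found by Zhao et al. survives. By (ii), their geometry is recovered when weight decay dominates sampling noise. By (iii), in the opposite limit only ambiguous contexts enter the program for the words.

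### 4.4 Special case: support sets of equal sizes

Let the contexts correspond to all $\ell$-subsets of the vocabulary, with each $p_j$ uniform on its support. Zhao et al. (2024, Prop. 2) show that $L^{\rm mm}=\widetilde S$, and that distinct words have cosine $-1/(V-1)$ on the ridge path in the limit, for every $\pi$.

Now split the vocabulary into $u\ge2$ categories of $n$ words each, with $2\le\ell<n$. Let $\pi$ be invariant under all permutations that map categories to categories. Let $\delta$ be the probability that two independent continuations of a random context lie in different categories. Define
$$\theta_1=1-\frac{u\delta}{u-1},\qquad\theta_2=\frac{V/\ell-1-(u-1)\theta_1}{V-u},\qquad t_i=\sqrt{\frac{\theta_i}{1-\theta_i}}.$$
Let $P_1$ project onto the centered vectors that are constant on each category. Let $P_2$ project onto the vectors that sum to zero on each category.

**Proposition 2.** *Let $\rho=0$. These data satisfy (A1) and (A2).*

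*(i) If $t_1>(1-1/u)t_2$, then $\widetilde S$ is the unique solution of (2), and its word block is $\sqrt{\ell(\ell-1)}\,(t_1P_1+t_2P_2)$. Two distinct words of one category have cosine*
$$\frac{(1-1/u)t_1-t_2}{(1-1/u)t_1+(n-1)t_2}.$$
*This case holds for all small $\delta$, and the cosine is then $1-O(\sqrt\delta)$.*

*(ii) If $t_1<(1-1/u)t_2$, then $\widetilde S$ does not solve (2).*

In (i), perturbed SGD recovers categories that are invisible in the sparsity pattern. When also $t_1\ne t_2$, there are two further consequences. First, $G_W^2\ne\widetilde S\widetilde S^\top$, since the latter is proportional to $P_1+P_2$, so Theorem 2(ii) applies. Second, by Theorem 3(i), at most iterations plain SGD cannot have both the logit direction and the word geometry of the ridge path.

Case (ii) occurs for $u=2$, $n=3$, $\ell=2$ when $\pi$ concentrates on mixed pairs. There the logit direction itself changes.

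## 5 Concluding remarks: Limitations and future work

In the unconstrained features model, token sampling acts as a graph-Laplacian penalty that draws together words that can replace one another. This penalty sets the leading-order geometry even as the step size vanishes.

Several limitations remain. First, global convergence uses a perturbation. For plain SGD we have not excluded long stays near low-rank saddles. Second, the results are asymptotic for a fixed dataset. We do not quantify how the constants depend on $V$ and $m$, and we report no experiments. Third, the case $\rho=0$ with single-continuation contexts is addressed only through the limit in Proposition 1(iii). Finally, we do not treat full-batch gradient descent, Adam, or global convergence for $d\ll V$.

## References

- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
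- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry*. Springer.
- Damian, Ma, Lee (2021). Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.
- Ding, Drusvyatskiy, Fazel, Harchaoui (2024). Flat minima generalize for low-rank matrix recovery. *Information and Inference*.
- Garrod, Keating, Thrampoulidis (2025). Diagonalizing the softmax. arXiv:2512.04006.
- Gatmiry et al. (2023). The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239.
- Jin, Netrapalli, Ge, Kakade, Jordan (2021). On nonconvex optimization for machine learning. *J. ACM*.
- Journée, Bach, Absil, Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? arXiv:2110.06914.
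- Liu, Xie, Li, Ma (2023). Same pre-training loss, better downstream. arXiv:2210.14199.
- Min, Tarmoun, Vidal, Mallada (2021). On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML.
- Thrampoulidis (2024). Implicit optimization bias of next-token prediction in linear models. arXiv:2402.18551.
- Zhao, Behnia, Vakilian, Thrampoulidis (2024). Implicit geometry of next-token prediction. arXiv:2408.15417.
- Zhao, Thrampoulidis (2025). Geometry of semantics in next-token prediction. arXiv:2505.08348.
- Ziyin, Wang, Li, Wu (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.
- *Label noise improves implicit regularization in linear networks for matrix sensing* (2026). arXiv:2612.13581.

## A Proofs of the convergence theorems

### A.1 Notations and basic facts

We write $\tilde O(x)$ for a quantity of norm at most $R^Cx$ when $\eta$ is small. Constants may depend on the data, on $B,\rho,d,\kappa$, on a fixed initialization, and on an exponent $b$ when one is present. They do not depend on $N$.

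All time ranges are cut at $\eta^{-N}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is eventually smaller than every power of $\eta$, uniformly over the allowed starting points. Two facts are used repeatedly.

- W.o.p. all $\|\xi_k\|\le R$. In martingale estimates we therefore replace $\xi_k$ by its symmetric truncation at this level.
- By Azuma's inequality and a union bound, martingale differences bounded by $x$ have sums $\tilde O(x\sqrt{k-i})$ over all intervals $[i,k)$, w.o.p.

We write $\partial$ for derivatives with respect to $Z$, and $\triangle$ for the Laplace operator.

**Splitting the loss.** We have $f=f_{\rm in}+f_{\rm out}$, where
$$f_{\rm out}=\sum_{j:\,\mathcal S_j\ne[V]}\pi_j\log(1+e^{o_j}),\qquad o_j=\log\sum_{y\notin\mathcal S_j}e^{L[y,j]}-\log\sum_{z\in\mathcal S_j}e^{L[z,j]},$$
and $f_{\rm in}=\varphi(c(Z))$ is the excess loss of the softmax restricted to the supports. These functions have three properties.

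1. The function $\varphi$ is smooth and convex, with minimum $\varphi(0)=0$. Its Hessian $\Phi$ at $0$ multiplies column $j$ by $\pi_j\Phi_j$ and is positive definite on $\mathcal F$. Hence $\varphi\asymp\|c\|^2\asymp\|\nabla\varphi\|^2$ when $\varphi$ is small.
2. Every derivative of $f_{\rm out}$ with respect to $L$ is $O(f_{\rm out})$. Indeed, $o_j$ has bounded derivatives, and each derivative of $\log(1+e^o)$ is $O(\log(1+e^o))$.
3. The function $f_{\rm out}$ is convex in $L$ on each affine set where $\mathcal P_{\mathcal F}(L)$ is fixed, because the second term of $o_j$ is affine there.

**Admissible points.** On $\mathcal D$, put
$$J=\partial c,\qquad K=JJ^\top,\qquad J^\dagger=J^\top K^{-1},\qquad\Pi=I-J^\dagger J.$$
If $\mathcal F=\{0\}$, then $\Pi=I$ and all terms involving $c$ or $J$ vanish.

A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially (Bochnak et al., 1998, Prop. 2.6.2). By (A2), therefore, $\|K^{-1}\|\le C(1+\|Z\|)^C$ on $\mathcal D$.

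Fix $b\ge1$ and a scale $\nu\in[\eta,\eta^{1/4}]$. Call $Z$ *admissible* if
$$\|Z\|\le R^b,\qquad f_{\rm in}\le\eta^{1/6},\qquad f_{\rm out}\le\nu R^b.$$
Let $\tau$ be the first time at which $Z_k$ is not admissible. Define
$$F=(f_{\rm out}+\eta\Omega)/\nu,\qquad v=\Pi\nabla F.$$

Within distance $R^{-b-1}$ of an admissible point, the logits change by $o(1)$. This neighborhood therefore lies in $\mathcal D$, and $f_{\rm out}$ changes on it by a factor $1+o(1)$. On it, $K^{-1}$, $\Pi$, $F$, $v$ and their derivatives of any fixed order are $\tilde O(1)$. All expansions of these objects take place in such neighborhoods.

### A.2 Removing the fast fluctuations

**Lemma 2.** *There is a smooth map $Y(Z)$, independent of $\eta$, whose derivatives of any fixed order are $\tilde O(1)$ on these neighborhoods, and which satisfies there*
$$Y-Z=\tilde O(\|c\|),\quad\partial Y-\Pi=\tilde O(\|c\|),\quad c(Y)=\tilde O(\|c\|^2),\quad\partial Y[\nabla f_{\rm in}]=\tilde O(\|c\|^3), \tag{4}$$
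$$\partial^2Y:(J^\top\Phi J)=-\tfrac12\Pi\nabla\operatorname{tr}(J^\top\Phi J)+\tilde O(\|c\|). \tag{5}$$
*Here $c=c(Z)$, and the colon denotes contraction over both indices.*

*Proof.* For $x\in\mathcal F$, define the vector-valued quadratic form $Q_Z(x)=(\partial J^\dagger[J^\top\Phi x])x$. Define a symmetric bilinear map $\mathcal B_Z$ by
$$\mathcal B_Z[x,x]=\int_0^\infty Q_Z(e^{-tK\Phi}x)\,dt.$$
The matrix $K\Phi$ is conjugate, through the fixed matrix $\Phi^{1/2}$, to $\Phi^{1/2}K\Phi^{1/2}\succ0$. So the integral converges and is the unique solution of the Lyapunov equation
$$2\mathcal B_Z[x,K\Phi x]=Q_Z(x).$$
The linear operator in this equation has an inverse of norm $O(\|K^{-1}\|)$. Hence $\mathcal B_Z$ and its derivatives are $\tilde O(1)$. Set
$$Y(Z)=Z-J^\dagger c+\mathcal B_Z[c,c].$$
The first two estimates in (4) are immediate, and the third follows from $JJ^\dagger=I$.

Since $\nabla f_{\rm in}=J^\top\nabla\varphi(c)$ and $\Pi J^\top=0$, we have $\partial Y[\nabla f_{\rm in}]=\Theta(Z,c(Z))$, where
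$$\Theta(Z,x)=-(\partial J^\dagger[J^\top\nabla\varphi(x)])x+2\mathcal B_Z[x,K\nabla\varphi(x)]+(\partial\mathcal B_Z[J^\top\nabla\varphi(x)])[x,x].$$
The terms quadratic in $x$ cancel by the Lyapunov equation, so $\Theta$ vanishes to third order at $x=0$. This proves the last estimate in (4). It also gives $\triangle(\partial Y[\nabla f_{\rm in}])=\tilde O(\|c\|)$. Expanding this Laplacian and using $\nabla f_{\rm in}=\tilde O(\|c\|)$ yields
$$2\,\partial^2Y:\nabla^2f_{\rm in}+\Pi\nabla\triangle f_{\rm in}=\tilde O(\|c\|).$$

Now $\nabla^2f_{\rm in}=J^\top\Phi J+\tilde O(\|c\|)$. The map $c$ is affine in each of $W$ and $H$, so $\triangle c=0$ and $\triangle f_{\rm in}=\operatorname{tr}(J^\top\nabla^2\varphi(c)J)$. The gradient of this trace is $\nabla\operatorname{tr}(J^\top\Phi J)+\tilde O(\|c\|)$, plus a vector in the range of $J^\top$. The projection $\Pi$ annihilates that vector, which proves (5). ∎

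Summing separately over the coordinates of $W$ and $H$ gives
$$\operatorname{tr}(J^\top\Phi J)=\sum_j\pi_j\big[\operatorname{tr}(\Phi_j)\|h_j\|^2+\operatorname{tr}(W^\top\Phi_jW)\big]=4B\big(\Omega-\tfrac\rho2\|Z\|^2\big). \tag{6}$$

### A.3 Fast and slow dynamics

In this subsection and the next, $s\in\{0,\eta^\kappa\}$.

**Lemma 3.** *If $Z_0$ is admissible and $f_{\rm in}(Z_0)\le\eta^{1/5}$, then w.o.p., for all $k\le\tau$,*
$$f_{\rm in}(Z_k)\le e^{-\eta k/R^C}f_{\rm in}(Z_0)+R^C(\eta+\nu^2).$$
*In particular, the constraint on $f_{\rm in}$ does not cause the exit.*

*Proof.* Write $x_k=f_{\rm in}(Z_k)$ and $y_k=\|\nabla f_{\rm in}(Z_k)\|$. Before $\tau$, steps have size $\tilde O(\eta)$, and $\nabla f_{\rm out}+\rho\eta Z=\tilde O(\nu)$. Taylor's formula and Young's inequality give, for some $A=R^C$,
$$x_{k+1}\le x_k-\tfrac\eta2y_k^2+\zeta_k+\beta,\qquad|\zeta_k|\le\eta Ay_k,\qquad y_k^2\ge x_k/A.$$
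Here $\zeta_k$ is a martingale difference and $\beta=\eta A(\eta+\nu^2)$.

Take $\theta=1/(2\eta A^2)$ and $\alpha=\eta/(4A)$. Hoeffding's lemma gives
$$\mathbb E_k\,e^{\theta x_{k+1}}\le e^{\theta(1-\alpha)x_k+\theta\beta}.$$
By Jensen's inequality, $u_k=\mathbb E[e^{\theta x_k}\mathbf 1_{k\le\tau}]$ satisfies $u_{k+1}\le e^{\theta\beta}u_k^{1-\alpha}$. Markov's inequality then shows that, on $\{k\le\tau\}$,
$$x_k\le(1-\alpha)^kx_0+\beta/\alpha+R^2/\theta$$
outside an event of probability $e^{-R^2}$. A union bound over $k$ finishes the proof. ∎

Write $Y_k=Y(Z_k)$.

**Lemma 4.** *Suppose $Z_0$ is admissible and $f_{\rm in}(Z_0)\le\nu R^b$. W.o.p. the following hold for all $i\le k\le\tau$, with $t=1+\eta\nu(k-i)$ and sums over $i\le l<k$:*
$$Y_k-Y_i=-\eta\nu\sum v(Y_l)+\eta s\sum\Pi(Y_l)\xi_l+\tilde O\big(t(\sqrt\nu+s^2)\big), \tag{7}$$
$$F(Y_k)+\eta\nu\sum\|v(Y_l)\|^2\le F(Y_i)+\tilde O\big(t(\sqrt\nu+s)\big), \tag{8}$$
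$$\|Y_k-Y_i\|\le\eta\nu\sum\|v(Y_l)\|+\tilde O\big(t(\sqrt\nu+s)\big). \tag{9}$$
*Moreover, $Y_k-Z_k=\tilde O(\sqrt\nu)$ and $c(Y_k)=\tilde O(\nu)$.*

*Proof.* Stop also when the bound of Lemma 3 first fails. Until then $c(Z_l)=\tilde O(\sqrt\nu)$, so (4) gives the last assertion. Also $q_j-p_j=\tilde O(\sqrt\nu)$.

The logit gradient of a sample $(j,z)$ has one nonzero column, $q_j-e_z=(p_j-e_z)+(q_j-p_j)$. Therefore
$$g_l=J^\top a_l+\tilde O(\sqrt\nu),$$
where $a_l\in\mathcal F$ is bounded, has conditional mean zero, and has covariance $\Phi/B$. Define
$$\varepsilon_l=Y_{l+1}-Y_l+\eta\nu\,v(Y_l)-\eta s\,\Pi(Y_l)\xi_l.$$
By (4) and $\Pi J^\top=0$, we have $\varepsilon_l=\tilde O(\eta\sqrt\nu)$. A second-order expansion at $Z_l$, with (4)–(6), gives
$$\begin{aligned}\mathbb E_l[Y_{l+1}-Y_l]&=-\eta\,\partial Y[\nabla f_{\rm in}+\nabla f_{\rm out}+\rho\eta Z_l]+\frac{\eta^2}{2B}\partial^2Y:(J^\top\Phi J)+\tilde O\big(\eta^2(\sqrt\nu+s^2)\big)\\&=-\eta\nu\,v(Z_l)+\tilde O\big(\eta\nu(\sqrt\nu+s^2)\big).\end{aligned}$$
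Replacing $v(Z_l)$ by $v(Y_l)$ costs no more than this error. Hence $\mathbb E_l\varepsilon_l=\tilde O(\eta\nu(\sqrt\nu+s^2))$, and Azuma's inequality gives (7). The Gaussian sum in (7) is $\tilde O(ts)$, which gives (9).

Finally, $\langle\nabla F,v\rangle=\|v\|^2$, so
$$F(Y_{l+1})-F(Y_l)=-\eta\nu\|v(Y_l)\|^2+\langle\nabla F(Y_l),\varepsilon_l+\eta s\Pi(Y_l)\xi_l\rangle+\tilde O\big(\eta^2(\nu+s^2)\big).$$
Summing and applying Azuma's inequality again proves (8). ∎

### A.4 Reaching a warm point

Put $\Gamma_k=W_k^\top W_k-H_kH_k^\top$. Every minibatch gradient has components $(AH^\top,W^\top A)$ with $A$ bounded, so its first-order contribution to $\Gamma_k$ cancels. Thus
$$\Gamma_{k+1}-\Gamma_k=\eta s\,\mathcal L(Z_k,\xi_k)+O\big(\eta^2(\|Z_k\|^2+\|\xi_k\|^2)\big) \tag{10}$$
for a fixed bilinear map $\mathcal L$.

**Lemma 5.** *Under the first option in (A3), there is $b_0$ such that w.o.p. some $Z_k$ with $k\le\eta^{-2}$ is $b_0$-warm.*

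*Proof.* Work up to step $\eta^{-2}R^{-5}$, and stop if $\|Z_k\|>R^2$. We will see that neither limit is reached.

By (10), w.o.p. $\Gamma_k-\Gamma_0=o(1)$. Since $W_k^\top W_k\succeq\Gamma_k$, the value $\sigma_{V-1}(W_k)$ stays bounded below. Every centered logit direction can therefore be produced by a change of $H$ of comparable norm. This gives a constant $c_1>0$ with
$$\|\nabla f\|\ge c_1f\ \text{ if }f\le f(Z_0)+1,\qquad\|\Pi\nabla f_{\rm out}\|\ge c_1f_{\rm out}\ \text{ if }f_{\rm out}\le1. \tag{11}$$
For the first bound, bounded loss keeps the in-support $q_{jz}$ away from zero. Hence $\operatorname{KL}(p_j\|q_j)\le C\|p_j-q_j\|$, and so $f\le C\|\nabla_Lf\|$. For the second, move the logits along $\widetilde S$. This preserves $c$ and lowers every $o_j$ at unit rate. Both bounds persist within distance $o(1)$ of the iterates.

We now halve the loss repeatedly.

*Early rounds.* A round starts with $f\le\nu$, where $\eta^{1/4}/2\le\nu\le f(Z_0)$, and ends when $f\le\nu/2$. Over any $O(\eta^{-5/4})$ steps, Taylor's formula and Azuma's inequality give
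$$f(Z_k)+\eta\sum\|\nabla f(Z_l)\|^2\le f(Z_i)+\tilde O(\eta^{3/8}),\qquad\|Z_k-Z_i\|\le\eta\sum\|\nabla f(Z_l)\|+\tilde O(\eta^{3/8}).$$
By (11), the round lasts $O(1/(\eta\nu))$ steps. By Cauchy–Schwarz, it moves $Z$ by $O(1)$. These rounds end with $f\le\eta^{1/4}/2$.

*Late rounds.* A round starts with $f_{\rm in}(Z)\le\nu$ and $f_{\rm out}(Y)\le\nu$, where $\eta R^{b_0-1}\le\nu\le\eta^{1/4}$. It lasts $\lceil C_1/(\eta\nu)\rceil$ steps, with $C_1=50/c_1^2$. Apply Lemmas 3 and 4 with $b=2$.

If $b_0\ge7$, then $\eta\Omega/\nu$ and its gradient are $o(1)$. By (8), $F\le1+o(1)$ throughout the round, so $f_{\rm out}$ causes no exit. By (8), (9) and Cauchy–Schwarz, the displacement is $O(1)$.

Suppose $f_{\rm out}(Y_l)\ge\nu/4$ throughout the round. Then (11) gives $\|v(Y_l)\|\ge c_1/5$, and (8) makes $F$ negative, which is impossible. So $F\le1/4+o(1)$ at some step, and by (8) the round ends with $f_{\rm out}(Y)\le\nu/2$. For large $b_0$, Lemma 3 shows that it also ends with $f_{\rm in}(Z)\le\nu/2$.

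There are $O(R)$ rounds in all, so $\|Z\|=O(R)$. They take $O(\eta^{-2}R^{1-b_0})$ steps in total and end with $f\le\eta R^{b_0}$. ∎

### A.5 The slow landscape

From now on $\nu=\eta$, so $F=f_{\rm out}/\eta+\Omega$. Set
$$\mu=K^{-1}J\nabla F,\qquad A=\mu-\eta^{-1}\nabla_Lf_{\rm out},\qquad G=\begin{bmatrix}\Lambda&-A\\-A^\top&D\end{bmatrix},$$
with $G$ acting on $\mathbf 1^\perp\oplus\mathbb R^m$. Then $v=\nabla F-J^\top\mu=GZ$. Its blocks are $v_W=\Lambda W-AH^\top$ and $v_H=DH^\top-A^\top W$, so
$$W^\top\Lambda W-HDH^\top=W^\top v_W-v_H^\top H^\top. \tag{12}$$

Let $\gamma=\max\{0,-\lambda_{\min}(G)\}$ and $T=\Pi(\partial v)\Pi$. Since $\Pi J^\top=0$, we have $T=\Pi\,\nabla^2(F-\langle\mu,c\rangle)\,\Pi$ with $\mu$ held fixed. In particular, $T$ is symmetric.

**Lemma 6.** *In (i)–(iii), let $Z$ lie in the neighborhood of an admissible point. The constant $C_0$ does not depend on $b$.*

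*(i) $F(Z)\le R\Omega^\star+C_0+\|v\|\|Z\|+C_0R\gamma$.*

*(ii) If $d\ge V$ and $\gamma>0$, then $\lambda_{\min}(T)\le-\gamma+\tilde O(\|v\|)$.*

*(iii) $\gamma\,\sigma_{V-1}(W)=\tilde O(\|v\|)$.*

*(iv) If $\|c(Z)\|\le1$ and $F(Z)\le R\Omega^\star+o(R)$ as $\eta\to0$, then $\operatorname{dist}(X/R,\mathcal X)\to0$ and $f_{\rm out}=o(\eta R)$.*

*Proof.* (i) Let $L^\star$ solve (2), and put $X^\circ=\mathcal G(\mathcal P_{\mathcal F}(L)+RL^\star)\succeq0$. This geometry has the same $c$ as $X$, margins at least $R-O(1)$, and trace $O(R)$. Viewing $F$ as a function of the geometry, (3) gives $F(X^\circ)\le R\Omega^\star+O(1)$.

The function $F$ is convex in $X$ when $c$ is fixed, and the multiplier $\mu$ contributes nothing along such directions. Hence
$$F(X^\circ)\ge F(X)+\tfrac12\langle G,X^\circ-X\rangle\ge F(X)-\tfrac\gamma2\operatorname{tr}X^\circ-\tfrac12\langle v,Z\rangle.$$

(ii) Since $\operatorname{rank}W\le V-1<d$, there is a unit vector $u$ with $Wu=0$. Then $DH^\top u=v_Hu$, so $\|Zu\|=O(\|v\|)$. Let $x$ be a unit eigenvector of $G$ with eigenvalue $-\gamma$, and put $U=xu^\top$. Then $\partial L[U]=O(\|v\|)$, so $U-\Pi U=\tilde O(\|v\|)$. Also
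$$\nabla^2(F-\langle\mu,c\rangle)[U,U]=\langle U,GU\rangle+\eta^{-1}\nabla_L^2f_{\rm out}\big[\partial L[U],\partial L[U]\big]=-\gamma+\tilde O(\|v\|^2).$$
Thus $\langle U,TU\rangle\le-\gamma+\tilde O(\|v\|)$.

(iii) Let $E=\Lambda-AD^{-1}A^\top$ on $\mathbf 1^\perp$. Completing the square gives $\gamma\le\|E\|_2$. Moreover, $EW=v_W+AD^{-1}v_H=\tilde O(\|v\|)$.

(iv) The hypotheses give $f_{\rm out}=O(\eta R)$, so all margins are at least $R-\log R-O(1)$. By (A1), $Z/\sqrt R$ is bounded. Each of its limit points has logits feasible for (2) and satisfies $\Omega\le\Omega^\star$. By (3), its geometry lies in $\mathcal X$. Therefore $\Omega(Z)=R\Omega^\star+o(R)$, which leaves $f_{\rm out}/\eta=o(R)$. ∎

We also record a confinement property. From a $b$-warm start, $F(Y_0)=O(R^{2b})$. By (A1), any bound $F(Y_k)=O(R^{2b})$ implies $\|Z_k\|=O(R^b)$ and $f_{\rm out}(Z_k)=O(\eta R^{2b})$. Hence, with admissibility exponent $3b$, no exit occurs while the error term in (8) is $O(1)$.

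### A.6 Leaving saddle points

Put $\bar F=R\Omega^\star+C_0+2$ and $n=\lceil R^4/\eta^2\rceil$.

**Lemma 7.** *Let $d\ge V$ and $s=\eta^\kappa$. For each $b$ there is $q>0$ such that the following holds for small $\eta$. If $Z_0$ is $b$-warm and $F(Y_0)\ge\bar F$, then*
$$\Pr\big[F(Y_n)\le F(Y_0)-R^{-q}\big]\ge\tfrac14.$$

*Proof.* Let $r=R^{-q'}$, with $q'$ large and chosen below. The constants in $\tilde O$ do not depend on $q'$. Suppose that, with probability more than $3/4$, $F$ fails to drop by $r^2/(4R^4)$. We derive a contradiction, after which $q=2q'+5$ works.

*Step 1: such runs are localized.* On the failure event, (8) gives $\eta^2\sum_{l<n}\|v(Y_l)\|^2\le r^2/(3R^4)$ w.o.p. By (9) and Cauchy–Schwarz, $\|Y_k-Y_0\|\le r$ for all $k\le n$. Some $\|v(Y_l)\|$ is at most $r$, so $v(Y_0)=\tilde O(r)$.

For large $q'$, Lemma 6(i) now gives $\gamma\ge1/(C_0R)$ at $Y_0$. By Lemma 6(ii), the smallest eigenvalue of $T=T(Y_0)$ is $-\gamma'\le-R^{-2}$. Let $e$ be a corresponding unit eigenvector. With $\Pi_0=\Pi(Y_0)$, we have $\Pi_0e=e$.

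The martingale $\eta s\sum(\Pi(Y_l)-\Pi_0)\xi_l$, stopped on leaving the ball of radius $r$ about $Y_0$, is $\tilde O(rs)$ w.o.p. Also $\sqrt\eta+s^2$ is smaller than $s$ by a power of $\eta$. So by (7), with probability at least $0.74$, all $k\le n$ satisfy
$$\begin{gathered}\|Y_k-Y_0\|\le r,\qquad c(Y_k)=\tilde O(\eta),\\Y_k-Y_0=-\eta^2\sum_{l<k}v(Y_l)+\eta s\,\Pi_0\sum_{l<k}\xi_l+\Xi_k,\qquad\Xi_k=\tilde O(rs).\end{gathered}\tag{13}$$

*Step 2: coupling.* Run a second copy with the same minibatches and with $\xi_l'=\xi_l+e/\sqrt n$. The total shift has norm one, so the two noise laws have total variation distance less than $0.39$. The second copy therefore satisfies (13) with probability at least $0.35$. Since $0.74+0.35>1$, some realization satisfies (13) for both copies. Fix it.

*Step 3: the copies separate.* Put $\Delta_k=Y_k'-Y_k$. Comparing $c(Y'_k)$ with $c(Y_k)$ gives
$$(I-\Pi_0)\Delta_k=\tilde O(r\|\Delta_k\|+\eta).$$
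Differentiating $v=\Pi v$ gives $(I-\Pi_0)\,\partial v(Y_0)=\tilde O(r)$. Together with Taylor's formula, these imply
$$v(Y'_k)-v(Y_k)=T\Delta_k+\tilde O(r\|\Delta_k\|+\eta).$$
Let $x_k=\Delta_k-(\Xi_k'-\Xi_k)$ and $\beta=s/(\eta\sqrt n)\asymp s/R^2$. Then $x_0=0$ and
$$x_{k+1}=(I-\eta^2T)x_k+\eta^2\beta e+\eta^2y_k,\qquad\|y_k\|\le R^Cr(\|x_k\|+\beta).$$

Choose $q'$ so that $R^Cr\le R^{-5}$. Without the terms $y_k$, the solution would be $m_ke$, where
$$m_k=\eta^2\beta\sum_{i<k}(1+\eta^2\gamma')^i.$$
We claim that $\|x_k-m_ke\|\le m_k/2$ for $k\le n$. We have $\|I-\eta^2T\|_2=1+\eta^2\gamma'$ and $(1+\eta^2\gamma')^{k-1-i}m_i\le m_k$. So the claim for all $i<k$ implies
$$\|x_k-m_ke\|\le R^{-5}\big(\tfrac32\eta^2k+1\big)m_k\le m_k/2.$$

Finally, $m_n\ge\eta^2\beta e^{R^2/2}\to\infty$, whereas (13) gives $\|x_n\|\le3r$. This is the required contradiction. ∎

### A.7 Proof of Theorem 1

By Lemma 5 and the strong Markov property, we may start at a $b$-warm point. Use admissibility exponent $3b$. By Lemma 3, all iterates before the exit are $b'$-warm for some $b'$. Take $q$ from Lemma 7 for $b'$.

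Divide time into windows of $n$ steps, and group $\lceil R^{2b+q+3}\rceil$ windows into a block. By (8), $F$ rises by at most $\tilde O(s)=o(1)$ between any two times in a block.

Call a window *successful* if it lowers $F$ by at least $R^{-q}$, or if the hypotheses of Lemma 7 fail at its start. Each window is successful with conditional probability at least $1/4$. By Azuma's inequality, w.o.p. at least one eighth of the windows in every block are successful.

Consider a block that starts with $F=O(R^{2b})$. No exit occurs in it. If $F\ge\bar F$ held throughout, then $F$ would fall by at least $R^{2b+3}/8-o(1)$, which is impossible. So the block contains a time with $F<\bar F$. By induction over blocks, w.o.p. there is no exit, and
$$F(Y_k)\le F(Y_0)+1\ \text{ in the first block},\qquad F(Y_k)\le\bar F+1\ \text{ afterwards}. \tag{14}$$
Lemma 6(iv) and $Y_k-Z_k=\tilde O(\sqrt\eta)$ give the assertion about the geometry.

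After the first block, $\|Z_k\|=O(\sqrt R)$ and $f_{\rm out}=O(\eta R)$, so Lemma 3 applies with exponent $2$. After the second block, the iterates are therefore $b_*$-warm, for a constant $b_*$ *independent of $b$*. The bounds on $f$ and $c$ follow. Two blocks take $\tilde O(\eta^{-2})$ steps. ∎

### A.8 Proof of Theorem 2

(i) Use the subscript $i$ for quantities of stage $i$. Since $1/a>2$, each stage outlasts the burn-in of Theorem 1 when $\eta_0$ is small. Stage $i$ ends at a $b_*$-warm point with $F_i(Y)\le\bar F_i+1$. This point is $(b_*+1)$-warm for $\eta_{i+1}$, so the preceding proof applies to all later stages with the same constants. Stage $i$ fails with probability at most $\eta_i$, and $\sum_i\eta_i=2\eta_0$.

At the end of stage $i$, Lemma 6(iv) gives $f_{\rm out}(Y)/\eta_i=o(R_i)$. The map $Y$ does not depend on the step size, so
$$F_{i+1}(Y)=F_i(Y)+f_{\rm out}(Y)/\eta_i\le R_{i+1}\Omega^\star+o(R_{i+1}).$$
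By (14), Lemma 6(iv) then applies throughout stage $i+1$, including its first block. During stage $i\ge1$ we have $R_i=a\log k+O(1)$ and, by Lemma 3, $f=\tilde O(\eta_i)$. All three limits follow.

(ii) Now the squared step sizes are summable, even after multiplication by $\log k$. Consider the event $\|Z_k\|^2=O(\log k)$. On it, the remainders in (10) are almost surely summable, and the martingale terms have summable conditional variances. Hence $\Gamma_k$ converges almost surely on this event, and
$$(W_kW_k^\top)^2-L_kL_k^\top=W_k\Gamma_kW_k^\top=O(\log k).$$
Dividing by $(a\log k)^2$ shows that every limit point of $X_k/(a\log k)$ satisfies $G_W^2=LL^\top$. Convergence to the compact set $\mathcal X$ implies the event, so the claim follows. ∎

### A.9 Proof of Theorem 3

Discard the at most $\eta^{-2}$ steps of Lemma 5. Up to step $\eta^{-9/4}$, the error in (8) is $\tilde O(\eta^{1/4})$. So no exit occurs, $f=\tilde O(\eta)$, and
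$$\eta^2\sum_k\|v(Y_k)\|^2=\tilde O(1).$$
Thus $\|v(Y_k)\|\le\eta^{1/10}$ for all but $\tilde O(\eta^{-11/5})=o(\eta^{-9/4})$ iterations. Consider such an iteration.

By (12) and $Y_k-Z_k=\tilde O(\sqrt\eta)$, we have $W^\top\Lambda W-HDH^\top=\tilde O(\eta^{1/10})$ at $Z_k$. With $M=\Lambda^{1/2}LD^{1/2}$, this gives
$$(\Lambda^{1/2}WW^\top\Lambda^{1/2})^2=MM^\top+\tilde O(\eta^{1/10}),\qquad(D^{1/2}H^\top HD^{1/2})^2=M^\top M+\tilde O(\eta^{1/10}).$$
Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|_2\le\|P-Q\|_2^{1/2}$, which proves (i).

If $\sigma_{V-1}(W_k)\ge\eta^{1/11}$, then Lemma 6(iii) gives $\gamma=\tilde O(\eta^{1/110})$ at $Y_k$. Parts (i) and (iv) of that lemma then prove (ii). ∎

## B Proofs about the data and the weighted program

### B.1 Proof of Lemma 1

The critical values of the polynomial map $Z\mapsto\mathcal P_{\mathcal F}(WH)$ form a semialgebraic set, which is null by Sard's theorem. The closure of a null semialgebraic set is null. Assumption (A2) holds whenever $L^{\rm in}$ lies outside this closure. Since $(p_j)\mapsto L^{\rm in}$ is a diffeomorphism onto $\mathcal F$, the first claim follows.

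For the second claim, it suffices that each family $(w_z)_{z\in\mathcal S_j}$ be affinely independent on $\mathcal D$. Varying $H$ alone then makes $\partial c$ onto.

Suppose $\sum_{y\in\mathcal S_j}\alpha_yw_y=0$, with $\sum_y\alpha_y=0$ and $\alpha\ne0$. Choose $z$ maximizing $|\alpha_z|$, a context $j'$ whose support contains $\mathcal S_j\setminus\{z\}$ but not $z$, and a word $y_0\in\mathcal S_j\setminus\{z\}$. Then
$$\sum_{y\in\mathcal S_j}\alpha_y\big(L[y,j']-L[y_0,j']\big)=0.$$
The term $y=z$ has modulus at least $|\alpha_z|/\epsilon_0$. The other terms sum to $O(|\alpha_z|)$, because $c$ is bounded. This is impossible for small $\epsilon_0$. ∎

### B.2 Proof of Proposition 1

By (3), $\mathcal X$ consists of the geometries of the minimizers of $\Omega$ over feasible factorizations of any inner dimension.

(i) Given $W$, the vector $h_j$ minimizes $\|h\|^2$ over a convex set that depends only on $\mathcal S_j$. This minimizer is unique.

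(ii) The quadratic form $\Omega/\rho$ tends to $\frac12\|Z\|^2$, and the closed feasible set does not depend on $\rho$. So the minimizers stay bounded, and their limit points minimize $\frac12\|Z\|^2$.

(iii) Let $\Omega_0$ be the objective of the reduced program with $\rho=0$, and let $\Omega_0^\star$ be its optimal value. This objective is coercive in $W$ and the retained contexts, and $\Omega\ge\Omega_0$.

Take a reduced minimizer. Append to $W$ the columns of $\epsilon P$, where $P$ is an orthonormal basis of $\mathbf 1^\perp$, and append zero rows to $H$. The retained logits do not change. Now $W$ has rank $V-1$, so each deleted context has a feasible embedding, whose cost is $O(\rho)$ for fixed $\epsilon$. Hence
$$\limsup_{\rho\downarrow0}\Omega^\star\le\Omega_0^\star+O(\epsilon^2)$$
for every $\epsilon>0$. The retained parts of the minimizers are therefore bounded, and their limit points minimize $\Omega_0$. ∎

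### B.3 Proof of Proposition 2

The substitution graph is complete, which gives (A1). The second part of Lemma 1 gives (A2).

Put $Q=V\sum_j\pi_jp_jp_j^\top$. By symmetry, $Q$ is doubly stochastic and has the form $\mathbf 1\mathbf 1^\top/V+\theta_1P_1+\theta_2P_2$. Its within-category entries, including the diagonal, sum to $V(1-\delta)$, and its trace is $V/\ell$. These two facts give the stated values of $\theta_1$ and $\theta_2$. Both lie in $(0,1)$, because the $p_j$ span $\mathbb R^V$ and the graph is connected.

On $\mathbf 1^\perp$,
$$\Lambda=\frac{I-Q}{2BV},\qquad\widetilde SD\widetilde S^\top=\frac{\ell(\ell-1)\,Q}{2BV}.$$
Hence the word block of $\mathcal G(\widetilde S)$ is $G_W=\sqrt{\ell(\ell-1)}\,(t_1P_1+t_2P_2)$.

The matrix $\widetilde S$ has rank $V-1$. So the objective of (2) is differentiable there on the space of centered matrices, with centered gradient $A=G_W^{-1}\widetilde SD$. Every feasible matrix arises from $\widetilde S$ by lowering off-support entries and recentering. By convexity, $\widetilde S$ is optimal if and only if $A[y,j]\le0$ for all $j$ and all $y\notin\mathcal S_j$. It is the unique optimum if all these inequalities are strict.

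The entry $A[y,j]$ is a positive multiple of $\sum_{z\in\mathcal S_j}G_W^{-1}[y,z]$. Up to a common positive factor, the off-diagonal entries of $G_W^{-1}$ are
$$-\frac1{Vt_1}\quad\text{across categories},\qquad\frac1n\Big(\frac{1-1/u}{t_1}-\frac1{t_2}\Big)\quad\text{within a category}.$$
In case (i) both are negative, so $\widetilde S$ is the unique solution. In case (ii), choose $\mathcal S_j\cup\{y\}$ inside one category, which is possible since $\ell<n$. Then $A[y,j]>0$, so $\widetilde S$ is not optimal.

The cosine formula follows from the entries of $P_1$ and $P_2$. As $\delta\to0$, we have $t_1\asymp\delta^{-1/2}$, while $\theta_2\to(n/\ell-1)/(n-1)<1$. This gives the last assertion of (i). ∎
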